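# Strongly Polynomial Simplex Pivot Sequences for Budget-Constrained Totally Unimodular Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs formed by adding an arbitrary real budget constraint to a totally unimodular system. We prove that from every feasible basis, the primal simplex method can reach an optimal basis in a number of pivots that is polynomial in the number of variables alone. Every entering variable has negative reduced cost, and degenerate pivots are counted. The class contains budget-constrained total variation problems. It also contains budget-constrained minimum cost flows, for which the known network simplex bound was pseudo-polynomial. When the totally unimodular system has a small integral right-hand side, as it does for total variation, the result holds for any fixed number of budgets.

## 1 Introduction

The subject of this paper is the linear program
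$$
\min\ c\cdot z\qquad\text{s.t.}\qquad Az=b,\quad Hz=\Delta,\quad z\ge 0. \tag{1}
$$
It has $n$ variables, and $A$ is totally unimodular. The $k$ rows of $H$ are the *budget constraints*. The data $b,c,H,\Delta$ are arbitrary reals. We assume that the equations are independent and that an optimum exists. Inequalities and upper bounds fit this form after slack variables are added.

Yang [15] treats the case where $A$ encodes the total variation of a function on a graph and $k=1$. He describes the bases as rooted forests, obtains a simplex implementation that is fast in practice, and raises the possibility that strongly polynomial network simplex methods extend to this setting. We show that such a pivot bound holds for every totally unimodular matrix.

Throughout, a *pivot* is a basis exchange in which the entering variable has negative reduced cost for $c$ and the leaving variable passes the ratio test.

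**Theorem 1.** *There is an absolute constant $C$ such that, if $k=1$, an optimal basis of (1) can be reached from any feasible basis by at most $n^C$ pivots.*

In particular, the intersection of a totally unimodular polyhedron with any hyperplane or halfspace has polynomial monotone diameter.

**Theorem 2.** *For every $k$ there is a constant $C_k$ such that, if $b$ is integral, an optimal basis of (1) can be reached from any feasible basis by at most $(n+\|b\|_1)^{C_k}$ pivots.*

The programs of [15] have $b\in\{0,1\}^{|E|+|V|}$. Theorem 2 therefore gives them a strongly polynomial pivot bound with any fixed number of budgets, whose coefficients may have either sign.

Both proofs describe randomized pivot rules. These rules solve auxiliary linear programs and are guided by an optimal solution, and their exponents are large. They show how few pivots suffice and are not proposed as practical solvers. The case of $k\ge2$ with arbitrary $b$ is not settled here.

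The difficulty is that a budget couples moves of very different lengths. A random perturbation of the costs must then have different magnitudes on different variables, and costs of many magnitudes can produce exponentially long parametric paths even in networks [16]. We first show that a bounded number of magnitudes is harmless, however far apart they lie. We then show that, for one budget, fifteen adaptively chosen magnitudes suffice to close an inverse-polynomial fraction of the optimality gap.

**Related Work.** Simplex methods for networks with one side constraint go back to Glover, Karney, Klingman and Russell [6]. Holzhauser, Krumke and Thielen [7] proved the first running time bound for such a method, and it is pseudo-polynomial. Without the side constraint, Orlin [12] gave a strongly polynomial primal network simplex method.

For general totally unimodular matrices, randomized simplex-type algorithms appear in [2, 3, 4, 5]. Their bounds depend on subdeterminants or on the width of normal cones, and one real row can make either quantity arbitrarily bad. Our Proposition 2 uses the cone-shifting argument of Dadush and Hähnle [3], applied to the polyhedron without its budgets.

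The bounds of [9, 10] depend on the ratio between nonzero entries of basic solutions, which is unbounded for (1). Sanità [14] recently proved a polynomial pivot bound for 0/1-polytopes, a class that is not closed under adding a budget. Guiding pivots by a target and locking nonbasic variables are devices also used in [10, 14].

The best previous data-independent bound that we know for (1) is Kalai's quasi-polynomial bound for monotone paths in all polyhedra [8]. Monotonicity is a real restriction: Black [1] constructs lattice polytopes whose diameter is linear in the dimension and whose monotone diameter is exponential. Strongly polynomial algorithms of other kinds are known for (1) with fixed $k$ [11], and one has been announced for all linear programs [17]. They do not produce pivot sequences.

**Terminology and Notation.** Let $P=\{z\ge0:Az=b\}$, and let $Q\subseteq P$ be the feasible region of (1). Let $V$ be the matrix whose first row is $c$ and whose other rows are those of $H$. For $\theta=(t,\lambda)\in\mathbb R^{1+k}$ we then have $V^T\theta=tc+H^T\lambda$.

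A *circuit* is a nonzero vector of $\ker A$ with minimal support, scaled to have entries in $\{0,\pm1\}$. The *rank* of a set of variables is the rank of their coordinate functions on $\ker A$, and independence is meant in the same sense. Two cost vectors are *equivalent* if they agree on $\ker A$. We write $\|w\|_A$ for the maximum of $|w\cdot g|$ over all circuits $g$. This is a norm on equivalence classes of costs.

To *lock* a nonbasic variable is to forbid it from entering. This amounts to deleting its column.

**Outline of Paper.** Section 2 collects the polyhedral facts that we need. Section 3 bounds the length of parametric runs whose perturbation has few magnitudes. Section 4 deduces Theorem 2, and Section 5 proves Theorem 1.

## 2 Polyhedral Structure of $P$ and $Q$

Two standard modifications let us assume that $P$ is a simple polytope and that (1) is nondegenerate.

First, add constraints $z+z'=M\mathbf 1$, $z'\ge0$, where $M$ is more than twice the largest entry of a basic solution. This doubles $n$ and preserves total unimodularity. Every improving edge of $Q$ is bounded, so no variable $z'_j$ ever leaves the basis.

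Second, add $\sum_i\varepsilon^i a_i$ to the right-hand side, where the $a_i$ are the columns of the initial basis. Every basic variable, for a basis of $A$ or of (1), becomes a nonzero polynomial in $\varepsilon$. For small $\varepsilon>0$, both systems are therefore nondegenerate, the initial basis is feasible, and every pivot of the perturbed program is a pivot of the original one. These properties survive locking.

We use two consequences of total unimodularity and simplicity.

*Decomposition.* For $y,z\in P$ we can write $y-z=\sum_i f_ig_i$ with at most $n$ terms. Here $f_i>0$, and each circuit $g_i$ agrees in sign with $y-z$ on its support. We call $f_i$ the *flow* of $g_i$. For any $0\le f_i'\le f_i$, the point $z+\sum_i f'_ig_i$ belongs to $P$ and lies coordinatewise between $z$ and $y$.

*Slacks.* If a vertex of $P$ has zero set $N^\circ$, its edge directions $g^j$, $j\in N^\circ$, are circuits and form a totally unimodular matrix. The cones spanned by $\{e_j:j\in N^\circ\}$ form a complete simplicial fan on the equivalence classes of costs. Hence every cost is equivalent to exactly one nonnegative vector supported in the zero set of some vertex. We call this vector the *slack* of the cost. If a basis of (1) is optimal for a cost $w$, its vector of reduced costs is the slack of $w+H^T\lambda$ for a unique $\lambda$.

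The *gap* of a feasible basis is its objective value minus the optimal value. The next proposition converts geometric progress into a data-independent bound.

**Proposition 1.** *If $k=1$, the positive gaps of feasible bases meet only $O(n^4\log^2n)$ of the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$.*

*Proof.* We use a lemma of Goemans, published in [13]. If $a\in\mathbb R^p$ and $y_1,\dots,y_q\in\{0,\pm1\}^p$ satisfy $0<a\cdot y_{i+1}\le a\cdot y_i/2$ for all $i$, then $q=O(p\log p)$. Consequently the nonzero absolute values of the $\{0,\pm1\}$-combinations of $p$ reals meet $O(p\log p)$ dyadic intervals.

Let $h$ be the budget row, and let $s^*$ be the reduced cost vector of an optimal basis. A basic solution of (1) has the form $v+\mu g$, where $v$ is a basic solution of $Az=b$, $g$ is a circuit, and $\mu=(\Delta-h\cdot v)/(h\cdot g)$. Its gap is
$$
\frac{(s^*\cdot v)(h\cdot g)+(\Delta-h\cdot v)(s^*\cdot g)}{h\cdot g}.
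$$
The entries of $v$ are $\{0,\pm1\}$-combinations of the entries of $b$. So the numerator is such a combination of a fixed list of $O(n^3)$ reals, and the denominator is one of $n$ reals. Apply the lemma to each. ∎

## 3 Linear Program Structure

### 3.1 Reduced Costs Along a Run

Let $B$ be a feasible basis with nonbasic set $N$, and suppose that it is optimal for a cost $w$. Draw $X\ge0$, supported on $N$, from a distribution with a density on $\mathbb R^N$. Then $B$ is optimal for $w+X$. A *run* follows the optimal basis for $w+X+tc$ as $t$ increases from $0$.

Almost surely, this ray of costs passes between normal cones of $Q$ only through the relative interiors of their facets. Each basis is then optimal on an interval of positive length, and all its nonbasic reduced costs are positive in the interior of that interval. A variable enters when its reduced cost has decreased to zero, so its reduced cost for $c$ is negative. Thus a run consists of pivots.

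The current reduced cost vector $s$ is the slack of $w+X+V^T\theta$, where $\theta=(t,\lambda)$ varies continuously with $t$. If $z$ is the current solution, then
$$
s\cdot y=(w+X+V^T\theta)\cdot(y-z) \tag{2}
$$
for all $y\in P$ that vanish on the locked variables.

### 3.2 Runs with Few Weights

**Proposition 2.** *Fix $k$ and $m$. Let $\omega_1,\dots,\omega_n>0$ be weights taking at most $m$ values, and let $R\ge n$. There is a chain $S_1\subset\dots\subset S_\ell=\{1,\dots,n\}$ with $\ell\le m$, depending only on $\omega$ and $R$, with the following property. For a basis $B'$ with nonbasic set $N'$, put*
$$\Phi(B')=\sum_{l}|N'\cap S_l|.$$
*For any $B$ and $w$ as above, one can draw $X$ with $0\le X\le\omega$ so that, with probability at least $1/2$, the run makes at most $R^{O(1)}$ pivots before the first time that*

1. *$s_j\ge R\omega_j$ for some $j$, or*
2. *the current basis $B'$ has $\Phi(B')>\Phi(B)$.*

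*The exponent depends only on $k$ and $m$.*

*Proof.* Put $r=k+1$ and $K=rm+1$. Let $D$ be a large constant depending on $k$ and $m$. In expressions $\rho^{O(1)}$ and $n^{O(1)}$ below, the exponent does not depend on $D$.

*Clusters and perturbation.* Define $a_0=1$ and $a_{i+1}=(4Ra_i^m)^D$. There are fewer than $m$ ratios between consecutive distinct weights. So for some $i<m$, none of them lies in $(a_i,a_{i+1}]$. Put $\rho=4Ra_i^m$, which is polynomial in $R$.

Split the variables into clusters at the ratios exceeding $a_{i+1}$, and number the clusters by decreasing weight. Let $S_l$ be the union of the first $l$ clusters, and let $\tau_l$ be a quarter of the least weight in cluster $l$. Then
$$R\omega_j\le\rho\tau_l\ \text{ in cluster } l,\qquad \tau_l\ge\rho^D\tau_{l+1}.$$
Let $I_l=N\cap S_l$ and $\delta=n^{-4}/10$. Take independent vectors $Y_l$ uniform on $[0,\tau_l]^{I_l}$ and $Y_l'$ uniform on $[0,\delta\tau_l]^{I_l}$. Put $X=\sum_l(Y_l+Y'_l)$, so that $0\le X\le\omega$.

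*Admissible sets.* Write $N'_l=N'\cap S_l$. Call a set $N'$ *admissible* if it meets two conditions:

- it is the support of the slack $s$ of some cost $w+X+V^T\theta$, with $\theta\in\mathbb R^r$ and $s\le R\omega$;
- $\operatorname{rank}(I_l\cup N'_l)\le|I_l|+K$ for every $l$.

We claim that, with probability at least $1/2$, there are only $\rho^{O(1)}$ admissible sets and all of them satisfy
$$
\operatorname{rank}(I_l\cup N'_l)\le|N'_l|+r\qquad\text{for every } l. \tag{3}
$$

We construct lists $\mathcal Z_l$ of size $\rho^{O(1)}$, starting from $\mathcal Z_0=\{\emptyset\}$. The list $\mathcal Z_l$ will not depend on the perturbations with index above $l$. Whatever those perturbations are, it will contain $N'_l$ for every admissible $N'$. Each step will fail with probability at most $1/(2m)$.

For step $l$, condition on the earlier steps and scale so that $\tau_l=1$. Fix $Z\in\mathcal Z_{l-1}$ and $E\subseteq S_l$ with $|E|\le K$. There are $\rho^{O(1)}$ such pairs. Work in the face $z_Z=0$ of $P$, so that equivalence, independence and the norm refer to this face. Choose a maximal independent subset $I$ of $I_l\setminus Z$, and extend it to a maximal independent subset $J$ of $(I_l\cup E)\setminus Z$.

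Let $N'$ be admissible, with slack $s$ and $N'_{l-1}=Z$. By the rank condition, for some choice of $E$ the restriction of $s$ to $S_l\setminus Z$ is equivalent to a vector $v\in\mathbb R^J$. That restriction is the slack of $v$. Put $w'=w+\sum_{i<l}(Y_i+Y'_i)$. The later perturbations and the entries of $s$ outside $S_l$ are small, so
$$
\|v\|_A\le n\rho,\qquad \|v-(w'+Y_l+Y'_l+V^T\theta)\|_A\le\eta:=2n\rho^{1-D}. \tag{4}
$$
We take $D$ large enough that $\eta\le n\delta$.

*Few cones can contain $v$.* Intersecting the normal fan of the face with $\mathbb R^J$ gives a complete fan. For each of its full-dimensional cones $\Gamma$, fix a vertex of the face that induces it. Then $\Gamma=\{v:T_\Gamma v\ge0\}$, where the rows of $T_\Gamma$ are the edge directions at that vertex, restricted to $J$. This matrix is totally unimodular and has full column rank. Hence there is $a_\Gamma\in\mathbb R^J$ with $T_\Gamma a_\Gamma\ge\mathbf 1$ and $\|a_\Gamma\|_\infty\le n$.

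Condition on the coordinates of $Y_l$ outside $I$. Extend its coordinates in $I$, by auxiliary independent ones, to a uniform vector $\tilde Y\in[0,1]^J$. By (4), $v-\tilde Y$ has norm at most $n(\rho+1)$ and lies within $2n\delta$ of a fixed affine space of dimension at most $r+K$.

The set of points of $\mathbb R^J$ with these two properties does not depend on $\tilde Y$. It has an $n^{-3}$-net of size $\rho^{O(1)}$, because points more than $n^{-3}=10n\delta$ apart have nearest points in the affine space more than $6n\delta$ apart.

Call $\Gamma$ a *candidate* if $T_\Gamma(v_0+\tilde Y)\ge-n^{-3}\mathbf 1$ for some net point $v_0$. Every full-dimensional cone containing one of our vectors $v$ is a candidate. For fixed $v_0$ and $\Gamma$, translation by $n^{-3}a_\Gamma$ carries the set of such $\tilde Y$ into
$$(\Gamma-v_0)\cap[-n^{-2},1+n^{-2}]^J.$$
For different $\Gamma$ these sets have disjoint interiors, so their total volume is at most $(1+2n^{-2})^n\le3$. The expected number of candidates, over all pairs $(Z,E)$, is therefore $\rho^{O(1)}$. By Markov's inequality their number is $\rho^{O(1)}$, except with probability $1/(4m)$. The candidates do not depend on $Y_l'$.

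*Few rows can be tight.* Take a candidate and $r+1$ of its edge directions $g_0,\dots,g_r$ whose restrictions to $I$ are linearly independent. If all of them vanish on some $v$ satisfying (4), then $(g_i\cdot Y'_l)_{i=0}^r$ lies within $\eta$ of a fixed affine space of dimension at most $r$.

These directions have a square submatrix of determinant $\pm1$ on $I$. So this random vector has density at most $\delta^{-r-1}$, and it lies in $[-n\delta,n\delta]^{r+1}$. The event therefore has probability at most $\eta n^{O(1)}$. For large $D$, a union bound excludes all these events, except with probability $1/(4m)$.

It follows that, for every relevant $v\in\Gamma$, the rows of $T_\Gamma$ that vanish on $v$ have rank at most $r$ on $I$. Their rank on $J$ is then at most $r+K$. The set of these rows is determined by $\Gamma$ and at most $r+K$ spanning rows. The remaining rows are indexed by the support of the slack of $v$, which is $N'_l\setminus Z$. This leaves $\rho^{O(1)}$ possibilities for $N'_l$, and they form $\mathcal Z_l$.

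The edge directions that vanish on $v$ span $\{g\in\ker A:g_{N'_l}=0\}$. The projection of this space to $I_l$ has dimension $\operatorname{rank}(I_l\cup N'_l)-|N'_l|$, with rank now taken in $P$. On the face, the coordinates in $I$ determine those in $I_l$, so this dimension is at most $r$. This proves (3) and the claim.

*The run.* Suppose that the current nonbasic set $N'$ is admissible and that $\Phi(B')\le\Phi(B)$. By (3),
$$\sum_l\big(\operatorname{rank}(I_l\cup N'_l)-|I_l|\big)\le\Phi(B')-\Phi(B)+rm\le K-1.$$
Each term is nonnegative, and a pivot increases it by at most one. So the next nonbasic set is also admissible, unless the run stops on reaching it. The same holds for the initial set $N$. No basis repeats, so there are at most $\rho^{O(1)}$ pivots. ∎

We can compute a run before executing it and redraw $X$ if it is too long. From now on, every run is assumed to obey the bound of Proposition 2.

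## 4 Pivoting with Several Budgets

When $b$ is small and integral, an optimal solution supplies suitable weights directly.

*Proof of Theorem 2.* Let $U=\|b\|_1$ for the original right-hand side, and let $x^*$ be an optimal basic solution of the unperturbed program. On the original variables, $x^*=v+\sum_{i\le k}\mu_ig_i$. Here the $g_i$ are circuits, and $v$ is integral with $|v_j|\le U$. Each coordinate is thus $v_j+\varphi$ for one of at most $3^k$ numbers $\varphi$.

For fixed $\varphi$, at most one positive value of this form is below $1$, and the others are within a factor $2U+1$ of each other. The added variables $z'_j$ have values in $[M/2,M]$. Hence there are weights with at most $m=2\cdot3^k+1$ values such that
$$\frac1{2U+2}\le\omega_jx^*_j\le1\qquad\text{whenever }x_j^*>0.$$
Give the other variables any one of these weights, and lock each of them as soon as it is nonbasic.

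Perform runs with $w=0$ and $R=(2U+3)n$. Start a new run whenever a variable is locked or $\Phi$ increases. Let $z$ be the unperturbed solution of the current basis. Identity (2) also holds for the unperturbed right-hand side, and it gives
$$s\cdot x^*+t\,(c\cdot z-c\cdot x^*)\le X\cdot x^*\le n.$$
Thus $s_j\le n/x^*_j<R\omega_j$ for every unlocked nonbasic $j$, and the first stopping condition never occurs.

There are at most $(n+1)(mn+1)$ runs. The last one continues to $t=\infty$, so the inequality shows that its final solution is optimal.

By [14, Lemma 5], from any feasible basis of an optimal vertex of a polytope in standard form, some optimal basis can be reached by at most $n$ degenerate pivots. This completes the sequence. ∎

## 5 Pivoting with One Budget

Now let $k=1$, with budget row $h$, and let $b$ be arbitrary. Optimal solutions may have entries of many different magnitudes, so the weights must be chosen adaptively. We use the following parameters:
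$$
\gamma_0=\frac1{240n^2},\qquad \gamma_1=\frac{\gamma_0}{4n^2},\qquad \gamma_2=\frac{\gamma_1^2}{64n},\qquad \Pi=4800n^4,\qquad \Theta=\frac{4\Pi}{\gamma_2},
$$
$$
R_1=600n^4,\qquad \xi=\frac{\gamma_2}{2R_1},\qquad R_2=\frac{\Pi+4n\Theta}{\xi}.
$$
All of them and their reciprocals are polynomially bounded in $n$.

The pivots are grouped into *rounds*. A round ends as soon as the gap has fallen to $1-1/\Theta$ times its value at the start of the round. It consists of a sweep followed by a weighted stage. Everything below concerns times before the round has ended.

### 5.1 Normalization

Replace $c$ by the reduced cost vector of an optimal basis, whose solution we call $x^*$. This does not change the pivots. Now $c\ge0$ and $c\cdot x^*=0$. Scale $c$ so that the current gap is $1$, and define
$$Q_1=\{q\in Q:c\cdot q\le1\},\qquad u_j=\max_{q\in Q_1}q_j,\qquad \mathcal K=\{z\in P:z\le2u\}.$$
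By nondegeneracy, $u>0$. Averaging $n$ maximizers gives a point $\bar q\in Q_1$ with $\bar q\ge u/n$.

Consider the points $z\in P$ with $z\le2q$ for some $q\in Q_1$. The reflection $z\mapsto2q-z$ shows that their values $h\cdot z-\Delta$ form an interval symmetric about $0$. This interval is not a single point, since the current solution lies inside an edge of $P$ on which $h$ varies. Scale the budget constraint so that the interval is $[-1,1]$, and let $z^\pm$ attain $\pm1$.

For $z\in\mathcal K$, the point $\bar q+(z-\bar q)/(2n)$ lies in $P$ and is at most $2\bar q$. Hence $|h\cdot z-\Delta|\le2n$. Also $0\le c\cdot z\le2n$, since $z\le 2n\bar q$. Therefore
$$
\|V(y-z)\|_\infty\le4n\qquad\text{for all }y,z\in\mathcal K. \tag{5}
$$

A *direction* is a pair $\theta=(t,\lambda)$ with $t\ge0$ and $\|\theta\|_1=1$. The *$\theta$-gain* of a vector $d$ is $-\theta\cdot Vd$. The two points $y^\pm=(3x^*+z^\pm)/4$ lie in $\mathcal K$, and satisfy $c\cdot y^\pm\le1/2$ and $h\cdot y^\pm=\Delta\pm1/4$. So if $x\in Q_1$ and $c\cdot x\ge3/4$, then
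$$
\text{for every direction }\theta,\text{ one of }y^\pm-x\text{ has }\theta\text{-gain at least }1/4. \tag{6}
$$

### 5.2 The Sweep

The *levels* of the sweep are the numbers $1/u_j$, processed in decreasing order. At level $\sigma$, perform a run with $w=0$, all weights equal to $\sigma$, and $R=R_1$.

- If a reduced cost reaches $R_1\sigma$, lock its variable and start a new run at the same level, from $\theta=0$.
- If $\|\theta\|_1$ reaches $1$ first, record this direction as $\theta_\sigma$ and pass to the next level.

There are at most $2n$ runs. Let $Z_\sigma$ be the set of variables locked by the end of level $\sigma$, and let $x$ be the solution at the end of the sweep.

At the end of level $\sigma$, we have $\theta_\sigma\cdot Vg=(s-X)\cdot g$ for every circuit $g$ avoiding $Z_\sigma$. Thus
$$
|\theta_\sigma\cdot Vg|\le2nR_1\sigma\qquad\text{for every circuit }g\text{ avoiding }Z_\sigma. \tag{7}
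$$
In other words, $V$ maps short steps along these circuits close to a single line in the plane.

**Proposition 3.** *There is a set $L_0$ of at most five levels, including the smallest level, with the following property. Put*
$$\omega_j=\min\{\sigma\in L_0:j\notin Z_\sigma\},\qquad\kappa_j=\min\{2u_j,\,4/\omega_j\},$$
*where $\min\emptyset=\infty$. Then for every direction $\theta$ there is $y\in P$ with $y\le\kappa$ such that $y-x$ has $\theta$-gain at least $1/(8n)$.*

*Proof.* Suppose that $j$ was locked at level $\sigma$, when the solution was $z$. Let $y\in\mathcal K$ vanish on the variables locked before $j$. Every circuit $g$ through $j$ in a decomposition of $y-z$ is nonnegative on the variables then nonbasic. At that time,
$$\theta\cdot Vg=s\cdot g-X\cdot g\ge(R_1-n)\sigma\ge R_1\sigma/2.$$
The flows of these circuits sum to $y_j$. Applying (5) to their sum gives
$$
y_j\le 8n/(R_1\sigma). \tag{8}
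$$

Now decompose $y^\pm-x=\sum f_ig_i$. The planar vector $V(y^\pm-x)/n$ lies in the convex hull of $0$ and the vectors $f_iVg_i$. It is therefore a convex combination of $0$ and at most two of them. Discard a chosen term if $\|f_iVg_i\|_\infty<1/(16n)$. Adding the remaining terms to $x$, with their convex coefficients, gives two points $\hat y^\pm\in\mathcal K$. By (6), for each direction one of $\hat y^\pm-x$ has gain at least $1/(4n)-1/(8n)=1/(8n)$.

Let $fg$ be one of the at most four remaining terms, and let $\sigma(g)$ be the largest $1/u_j$ on its support. Then $f\le2/\sigma(g)$. Since $\bar q+g/(n\sigma(g))\in\mathcal K$, inequality (5) gives $\|Vg\|_\infty\le4n^2\sigma(g)$. Hence $f\ge1/(64n^3\sigma(g))$.

Suppose that $g$ meets $Z_{\sigma(g)}$, and let $j$ be the first locked variable in its support. Applying (8) to $x+fg$ gives $f\le1/(75n^3\sigma(g))$, a contradiction. So $g$ avoids $Z_{\sigma(g)}$.

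Let $L_0$ consist of these levels $\sigma(g)$ and the smallest level. If $\omega_j$ is the smallest level, then $\kappa_j=2u_j$. Otherwise $x_j=0$, and every chosen circuit through $j$ has $\sigma(g)\ge\omega_j$, so $\hat y^\pm_j\le4/\omega_j$. In both cases $\hat y^\pm_j\le\kappa_j$. ∎

### 5.3 The Weighted Stage

This stage starts at $x$, with the weights $\omega$ and the *caps* $\kappa$ of Proposition 3. Exactly the variables of infinite weight are locked. We maintain the following objects.

- A set $L$ containing all finite weights. Initially $L=L_0$.
- The polytope of *targets* $\mathcal Y=\{y\in P:y\le\kappa\}$. The caps guide our choices and are not added to the linear program.
- A penalty vector $p$. Initially $p_j=\omega_j$ on the unlocked nonbasic variables, and $p_j=0$ elsewhere.
- A fixed set $\mathcal D$ of polynomially many directions, within $\ell_1$-distance $\gamma_2/(8n)$ of every direction. Some of its members will be marked *protected*. Initially none is.

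The current basis is always optimal for $p+tc$, and $t$ starts at $0$. We perform runs with weights $\omega$ and $R=R_2$. Each run adds its vector $X$ to $p$ and continues from the current $t$. Thus $s$ is always the slack of $p+V^T\theta$. Since $p$ changes only on nonbasic variables, $\theta$ is continuous throughout the stage.

If $\Phi$ increases, we start a new run. If $s_j\ge R_2\omega_j$, we promote $j$ as described next and then start a new run. If $\|\theta\|_1$ reaches $\Theta$, we stop and declare failure. Proposition 6 will show that failure is impossible.

**Promoting $j$.** For $\beta\in[0,\infty]$, let
$$G_\theta(\beta)=\max\{-\theta\cdot V(y-x):y\in\mathcal Y,\ y_j\le\beta\}.$$
This function is concave and nondecreasing. Its feasible set is nonempty, because the current solution has $z_j=0$ and, as we check below, lies in $\mathcal Y$.

Let $\pi$ be the least element of $L\cup\{\infty\}$ above $\omega_j$. Let $\beta_0$ be the least number that is at least $16n/\pi$ and satisfies
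$$G_\theta(\beta_0)\ge G_\theta(\infty)-\gamma_0\qquad\text{for all unprotected }\theta\in\mathcal D.$$

If $\beta_0=16n/\pi$, the promotion is *ordinary*, and the new weight of $j$ is $\pi$.

Otherwise the promotion is *special*, and equality holds for some unprotected $\theta$. Take the number $\beta>\beta_0$ given for this $\theta$ by Proposition 4 below. The new weight of $j$ is $16n/\beta$, and we add it to $L$. We also protect the directions specified in Proposition 5.

In both cases, using the new weight, replace $\kappa_j$ by $\min\{\kappa_j,16n/\omega_j\}$ and add $\omega_j$ to $p_j$. If the new weight is infinite, we lock $j$ instead of changing $p_j$. A promotion lowers $G_\theta(\infty)$ by at most $\gamma_0$ for every unprotected $\theta$.

**Proposition 4.** *Suppose that $G_\theta(\beta_0)=G_\theta(\infty)-\gamma_0$. Then there are $\beta>\beta_0$ and $a\ge\gamma_0/(2n\beta)$ such that every slope of $G_\theta$ on $[0,\beta]$ is at least $a$.*

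*Proof.* Let $y$ and $y'$ attain $G_\theta(\infty)$ and $G_\theta(\beta_0)$, and decompose $y-y'$. Circuits avoiding $j$ have nonpositive gain, by the optimality of $y'$. So some term $fg$ with $g_j=1$ has gain $af\ge\gamma_0/n$, where $a$ is the gain of $g$. This forces $y'_j=\beta_0$.

Put $\beta=\beta_0+f/2$, so that $a\beta\ge\gamma_0/(2n)$. Let $y''$ attain $G_\theta(\beta)$, which exceeds $G_\theta(\beta_0)$. Removing the circuits that avoid $j$ from a decomposition of $y''-y'$ does not reduce the gain. We may therefore assume $\|y''-y'\|_\infty\le f/2$.

Since $y'+fg\in\mathcal Y$, it follows coordinatewise that $y''+(f/2)g\in\mathcal Y$. Hence $G_\theta(\beta+f/2)\ge G_\theta(\beta)+af/2$, and concavity gives the result. ∎

**Invariants.** Changing $p$ on nonbasic variables leaves $p\cdot z$ unchanged. A pivot at time $t$ increases $p\cdot z$ by $t$ times the decrease in $c\cdot z$. Since $t\le\Theta$ and the round has not ended, $p\cdot z\le1$. Therefore
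$$
z_j\le1/\omega_j\qquad\text{if }j\text{ was locked in the sweep or has been promoted}. \tag{9}
$$
Every other variable has $\kappa_j=2u_j$, so $z\in\mathcal Y$. Caps never increase, so $z$ also lies in every earlier version of $\mathcal Y$.

We show next, by induction over the stage, that every promotion strictly increases a weight and that $|L|\le15$. Proposition 5 provides the induction step.

As long as these statements hold, there are at most $15n$ promotions. Between two promotions the function $\Phi$ is fixed, so there are at most $15n+1$ runs. Thus $p_j\le300n^2\omega_j$. Since $\kappa_j\le16n/\omega_j$, we get $p\cdot y\le\Pi$ for $y\in\mathcal Y$. Identity (2) now yields
$$
0\le s\cdot y\le\Pi+\theta\cdot V(y-z)\qquad\text{for all }y\in\mathcal Y. \tag{10}
$$
Just before a variable $i$ is promoted, we have $s_i\ge R_2\omega_i$. At that moment, (5) and (10) give
$$
y_i\le\xi/\omega_i\qquad\text{for all }y\in\mathcal Y. \tag{11}
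$$

### 5.4 Protected Directions

A special promotion costs one new weight. In return, it guarantees a useful step at every later basis, wherever the pivots lead.

**Proposition 5.** *Consider a special promotion of $j$, with direction $\theta$ and number $\beta$. Let $\sigma$ be the largest element of $L_0$ not exceeding the old weight of $j$. Let $\theta_\sigma^\perp$ be $\theta_\sigma$ rotated by a right angle, and write every direction as*
$$\theta'=\alpha(\theta')\,\theta_\sigma+\mu(\theta')\,\theta_\sigma^\perp.$$
*Protect all $\theta'\in\mathcal D$ with $\operatorname{sign}(\mu(\theta))\,\mu(\theta')\ge\gamma_1/(8n)$. Then:*

1. *The weight of $j$ increases, and $\theta$ itself becomes protected.*
2. *At every later time, with solution $z$, there is $y\in\mathcal Y$ such that $y-z$ has $\theta'$-gain at least $\gamma_2$ for all these directions $\theta'$.*

*Consequently there are at most ten special promotions.*

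*Proof.* Write $\omega^{\rm old}$ and $\mathcal Y^{\rm old}$ for the weight of $j$ and the targets just before the promotion. Let $\pi'=16n/\beta$ be the new weight. Let $\hat y\in\mathcal Y^{\rm old}$ attain $G_\theta(\beta)$. Proposition 4 forces $\hat y_j=\beta$, so (11) gives $\beta\le\xi/\omega^{\rm old}$. Hence $\omega^{\rm old}<\pi'<\pi$.

Let $z$ be the solution immediately after the promotion or at any later time. Then $z\in\mathcal Y^{\rm old}$, and $z_j\le\beta/2$ by (9). So a decomposition of $\hat y-z$ contains a circuit $g$ with $g_j=1$ and flow at least $f:=\beta/(2n)$. We establish three properties of the step $fg$.

*It has $\theta$-gain at least $\gamma_1$.* The point $\hat y-fg$ lies in $\mathcal Y^{\rm old}$ and has $j$th coordinate $\beta-f$. By Proposition 4, the gain of $fg$ is at least
$$G_\theta(\beta)-G_\theta(\beta-f)\ge af\ge\gamma_1.$$

*It is nearly neutral for $\theta_\sigma$.* A variable $i\in Z_\sigma$ had an initial weight in $L_0\cup\{\infty\}$ above $\sigma$. By the choice of $\sigma$, this weight exceeds $\omega^{\rm old}$, so it is at least $\pi$. Both $\hat y_i$ and $z_i$ are therefore at most $4/\pi<4/\pi'<f$. Hence $g$ avoids $Z_\sigma$, and (7) gives
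$$|\theta_\sigma\cdot V(fg)|\le R_1\sigma\beta\le R_1\xi=\gamma_2/2.$$

*The point $z+fg$ is still a target.* It lies between $z$ and $\hat y$, so it belongs to $\mathcal Y^{\rm old}$. It satisfies the new cap of $j$, since $z_j+f\le\beta$. We follow the subsequent promotions in order, up to the time of $z$. Only those of variables $i$ in the support of $g$ matter.

Just before such a promotion, both $z$ and $z+fg$ are targets, and one of them has $i$th coordinate at least $f$. If $\omega_i\ge\pi'$ at that time, then (11) gives $f\le\xi/\pi'=\xi f/8$, which is false. So $\omega_i<\pi'$. Since $\pi'\in L$, the new weight $\omega'$ of $i$ is at most $\pi'$. By (9),
$$z_i+f\le 1/\omega'+8/\pi'\le16n/\omega'.$$
Thus $z+fg$ satisfies the new cap, and the third property follows.

Now put $e=-\theta_\sigma^\perp\cdot V(fg)$. By (5), $|e|\le4n$. Every direction has $|\alpha|,|\mu|\le2$, so the first two properties give $\mu(\theta)e\ge\gamma_1-\gamma_2\ge\gamma_1/2$. It follows that
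$$|\mu(\theta)|\ge\frac{\gamma_1}{8n},\qquad\operatorname{sign}(\mu(\theta))\,e\ge\frac{\gamma_1}4.$$
The first inequality says that $\theta$ becomes protected. By the second, the $\theta'$-gain of $fg$ is at least $\gamma_1^2/(32n)-\gamma_2=\gamma_2$ for each direction $\theta'$ in the statement.

The set of directions that we protect depends only on $\sigma\in L_0$ and a sign. It contains $\theta$, which was unprotected. So each of the at most ten such pairs is used at most once. In particular $|L|\le15$, which completes the induction of Section 5.3. ∎

### 5.5 The Number of Pivots

**Proposition 6.** *Every round ends without failure after $n^{O(1)}$ pivots.*

*Proof.* Suppose that $\|\theta\|_1$ reaches $\Theta$ at a solution $z$, and put $\hat\theta=\theta/\Theta$. By (10), the $\hat\theta$-gain of $y-z$ is at most $\Pi/\Theta=\gamma_2/4$ for every $y\in\mathcal Y$. Choose $\theta'\in\mathcal D$ within $\gamma_2/(8n)$ of $\hat\theta$. By (5), all these vectors have $\theta'$-gain at most $3\gamma_2/4$.

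If $\theta'$ is protected, this contradicts Proposition 5.

Otherwise $\theta'$ has been unprotected throughout. The value $G_{\theta'}(\infty)$ started at $1/(8n)$ or more, by Proposition 3, and has lost at most $15n\gamma_0=1/(16n)$. Moreover $h\cdot z=h\cdot x$ and $c\cdot x-c\cdot z\le1/\Theta$. So some $y\in\mathcal Y$ gives $y-z$ a gain of at least $1/(16n)-1/\Theta>\gamma_2$. This is again a contradiction.

Each run increases $t$ until it is stopped, so the absence of failure means that the round ends. The sweep has at most $2n$ runs, and the weighted stage has at most $(15n+1)^2$. Proposition 2, with $k=1$ and $m\le15$, bounds each of them by $n^{O(1)}$ pivots. ∎

*Proof of Theorem 1.* Repeat rounds while the gap is positive. Each round multiplies the gap by at most $1-1/\Theta$, so at most $\lceil\Theta\rceil$ rounds begin with a gap in any one dyadic interval. By Proposition 1 there are $O(\Theta n^4\log^2n)$ rounds. By Proposition 6 each has polynomially many pivots. At gap zero, nondegeneracy implies that the basis is optimal. The modifications of Section 2 transfer the sequence to the original program. ∎

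## 6 Conclusion

One arbitrary budget constraint can make the subdeterminants of a totally unimodular program unbounded, but a strongly polynomial sequence of primal simplex pivots still exists from every feasible basis. For total variation problems, and for other programs with a small integral right-hand side, the same holds with any fixed number of budgets.

Two questions remain. The first is whether Theorem 1 extends to every fixed $k$. Proposition 2 already does. The obstacle is that (7) confines the relevant steps to a line only when $k=1$, and this is why two signs suffice in Proposition 5. The second is whether a rule using only local information, such as the subtree sums maintained in [15], can achieve a polynomial bound for the general program (1).
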